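# Minimax Confidence Intervals for High-Dimensional Linear Models with Unequally Persistent Gaussian Covariates and Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider one coefficient of an $s$-sparse regression with $n$ observations and $p$ covariates of unknown covariance. For independent data, the minimax length of a confidence interval has order $n^{-1/2}(1+t)$, where $t=s\log p/\sqrt n$. We show that serial dependence in the covariates can lower this rate by a power of $n$, and we determine the best possible gain. Suppose that the covariates are Gaussian AR(1) series, independent of the errors, with an unknown well-conditioned innovation covariance. The covariate of interest has autoregressive coefficient $\rho$, and the others have coefficients in a compact set $A\subset(-1,1)$. When $s(\log p)^2\le n\le p$ and $s\le p^\nu$ for some $\nu<1/2$, we find the minimax length up to constants. For fixed $\rho$ and $A$ it equals $n^{-1/2}t^{\omega+o(1)}$ as $t\to\infty$, where $\omega$ is the probability that planar Brownian motion started at $\rho$ hits $A$ before the unit circle. Root-$n$ length remains possible if and only if $A$ is finite and excludes $\rho$. Convex programs that use neither $\rho$ nor $A$ attain the bound. With sufficiently large auxiliary studies at $\ell_1$ distance at most $h$, where $h\ge n^{-1/2}$, the same results hold with $\min(t,h\sqrt{\log p})$ in place of $t$. We also obtain the minimax length for a class of Gaussian covariate processes with no autoregressive structure.

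*Key words and phrases:* confidence intervals; harmonic measure; minimax lower bound; time series data; transfer learning

## 1. Introduction

The series in a large economic or environmental database rarely have the same memory. Interest rates and unemployment move slowly, while returns and growth rates forget their past quickly. When such series serve as covariates, one may ask whether these differences affect the accuracy with which a single coefficient can be learned.

Debiased inference for high-dimensional time series regression has been developed by Chernozhukov et al. (2021), Yuan and Guo (2022) and Adamek et al. (2023), among others. Liu et al. (in press) added auxiliary studies whose coefficient vectors lie within $\ell_1$ distance $h$ of the target. They proved asymptotic normality under general functional dependence. Their result needs $s\lesssim\sqrt{n/\log p}$, and a condition on the remainder that forces $h\sqrt{\log p}\to0$. In these analyses dependence is a cost, and the benchmark is the rate for independent data. Three lines of work bear on whether that benchmark is the right one.

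1. The limits for independent data are well studied. With a Gaussian design of unknown covariance, the minimax length is $n^{-1/2}+s\log p/n$ (Cai and Guo, 2017). Xie and Huang (2026) treat general linear functionals. The second term can be avoided if the covariance is known or its inverse is sparse (Javanmard and Montanari, 2018; Bradic et al., 2022). For transfer learning, Tian and Feng (2023) and Li et al. (2024) construct intervals, and Meng and Li (2026) bound the gain that sources can bring to the parametric term.

2. Lagged variables have been used as instruments since Reiersøl (1941). Thams et al. (2024) give identification conditions for vector autoregressions in terms of Jordan forms. This work concerns measurement error or hidden confounding in fixed dimension.

3. The duality between bias–variance trade-offs and least favourable pairs goes back to Donoho (1994). Polyanskiy and Wu (2019) combine such a duality with complex analysis to find rates in mixture models.

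We know of no earlier result showing how the minimax length in sparse regression depends on the dynamics of the covariates.

This paper supplies such a result for Gaussian covariates. First, for AR(1) covariates we prove matching upper and lower bounds in terms of an extremal problem for analytic functions. The covariance is unknown, and its inverse may be dense. Second, we determine the growth of the extremal value. If the controls may share the autoregressive coefficient of the covariate of interest, the usual remainder cannot be improved in the worst case. Otherwise it can, and the optimal exponent is a harmonic measure. When the controls have finitely many coefficients, all different from that of the covariate of interest, a studentized statistic is asymptotically normal for $s=o(n/(\log p)^2)$. Finally, we find the minimax length when the autoregressive model is replaced by bounds on the decay of covariances.

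Section 2 gives the model and the method, Section 3 the main results, and Section 4 the extension. Section 5 concludes. The proofs are in the Supplementary Material that follows it.

We write $|\cdot|_q$ for vector norms, $|\cdot|_2$ and $|\cdot|_F$ for the spectral and Frobenius norms of a matrix, and $e_j$ for the $j$-th coordinate vector. The space $H^2$ consists of the power series $f(z)=\sum_{l\ge0}f_lz^l$ with real coefficients and $\|f\|^2=\sum_l f_l^2<\infty$. We fix $r\in(0,1)$, $K\ge8/(1-r)^2$, $\alpha\in(0,1/4)$ and $\nu\in(0,1/2)$. Unless stated otherwise, the constants $c$ and $C$ depend only on these four numbers.

## 2. Model and Method

### 2.1 Target and auxiliary models

We observe
$$
y_i^{(k)}=(x_i^{(k)})^\top w^{(k)}+\epsilon_i^{(k)},\qquad i=1,\dots,n_k,\quad k=0,\dots,M,
$$
with design matrices $X^{(k)}$. Study $0$ is the target. We drop its superscript and write $n=n_0$ and $\beta^*=w^{(0)}$. The parameter of interest is $\beta_1^*$, and covariates $2,\dots,p$ are called controls. We assume
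$$
|\beta^*|_0\le s,\qquad \max_{1\le k\le M}|w^{(k)}-\beta^*|_1\le h. \tag{2.1}
$$
The single-task problem is the case $M=0$, for which we set $h=\infty$. If $M\ge1$, we label the sources so that $n_1$ is the largest source sample size.

Put $\lambda=\sqrt{\log p/n}$ and $\lambda_w=\sqrt{\log p/n_1}$, and define
$$
t=\sqrt{\log p}\,\min(h,\,s\lambda),\qquad \bar t=\sqrt{\log p}\,\min(h+s\lambda_w,\,s\lambda).
$$
When $M=0$, both equal $s\log p/\sqrt n$. These quantities measure the usual debiasing remainder in units of $n^{-1/2}$. The remainder condition of Liu et al. (in press) implies $\bar t\to0$.

### 2.2 Assumptions on the errors and covariates

**Condition 1.** *The studies are independent. In each study the error vector has mean zero, is independent of the covariate process, and has a covariance matrix of spectral norm at most $K$.*

**Condition 2.** *In each study the covariates form a centered stationary Gaussian process. For every $N$, the covariance matrix of $(x_1^\top,\dots,x_N^\top)^\top$ has eigenvalues in $[1/K,K]$. Moreover, $|\mathrm E(x_lx_0^\top)|_2\le Kr^l$ for $l\ge0$.*

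The errors may thus be serially dependent and have only two moments. Let $\Sigma=\mathrm E(x_ix_i^\top)$ be the target covariance matrix.

For $\rho\in[-r,r]$ and a nonempty compact set $A\subset[-r,r]$, let $\mathcal P(\rho,A)$ be the class of laws that satisfy (2.1) and Conditions 1 and 2, and whose target covariates obey
$$
x_{i,j}=\rho_jx_{i-1,j}+\eta_{i,j},\qquad \eta_i\overset{\rm i.i.d.}{\sim}N(0,\Omega),\qquad \rho_1=\rho,\quad \rho_2,\dots,\rho_p\in A. \tag{2.2}
$$
The matrix $\Omega$ and the coefficients $\rho_j$ are unknown. Every $\Omega$ with eigenvalues in $[1/2,2]$ is allowed. The simulations in Section 5 of Liu et al. (in press) use (2.2) with all $\rho_j$ equal to $0.3$.

Under (2.2), every polynomial $f$ satisfies
$$
\mathrm E\Big(x_{i,j}\sum_l f_l\,x_{i-l,1}\Big)=f(\rho_j)\,\Sigma_{j1}. \tag{2.3}
$$
So filtering the covariate of interest can shrink its covariance with all the controls, even though $\Sigma$ is unknown.

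**Example 1.** *If $A=\{a\}$ with $a\ne\rho$, then $(x_{i-1,1}-ax_{i,1})/(\rho-a)$ is uncorrelated with every control at time $i$. Its covariance with $x_{i,1}$ is $\Sigma_{11}$.*

In general, a filter that is small on $A$ and equals one at $\rho$ has a large norm, which inflates the variance. The best compromise has the value
$$
\Psi(t)=\inf\Big\{\|f\|+t\max_{a\in A}|f(a)|:\ f\in H^2,\ f(\rho)=1\Big\}. \tag{2.4}
$$

### 2.3 Debiasing with a filtered covariate

Let $m=\lfloor n/4\rfloor$, $I_1=\{1,\dots,m\}$ and $I_2=\{3m+1,\dots,4m\}$. Put $\widehat\Sigma=X_{I_2}^\top X_{I_2}/m$. The solution of an infeasible program is set to zero.

---

**Algorithm 1: Filtered debiased estimator**

**Input:** the data, the bound $h$, a weight $\tau\ge0$, and constants $c_1,c_2$.

**Step 1.** Let $(\widehat\beta,\widehat w)$ minimize $|b|_1$ over $(b,w)$ subject to
$$
|X_{I_1}^\top(y_{I_1}-X_{I_1}b)|_\infty\le c_1m\lambda,\quad |(X^{(1)})^\top(y^{(1)}-X^{(1)}w)|_\infty\le c_1n_1\lambda_w,\quad |b-w|_1\le h.
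$$
If $M=0$, keep only the first constraint.

**Step 2.** Let $\widehat\rho_j$ be the projection of $\sum_{i=2}^m x_{i,j}x_{i-1,j}/\sum_{i=1}^mx_{i,j}^2$ onto $[-r,r]$. Among polynomials of degree at most $m$ with $f(\widehat\rho_1)=1$, let $\widehat f$ minimize
$$
\|f\|+\tau\max_{j\ge2}|f(\widehat\rho_j)|.
$$
Denote the minimum by $\widehat\Psi$, and put $\widehat\kappa=\max_{j\ge2}|\widehat f(\widehat\rho_j)|$.

**Step 3.** Put $\widehat\xi_1=0$ and $\widehat\xi_j=\widehat f(\widehat\rho_j)\widehat\Sigma_{j1}$ for $j\ge2$. Let $\widehat\gamma$ minimize $\gamma^\top\widehat\Sigma\gamma$ subject to $|\widehat\Sigma\gamma-\widehat\xi|_\infty\le c_2\widehat\kappa\lambda$.

**Step 4.** For $i\in I_2$, put $\zeta_i=\sum_l\widehat f_lx_{i-l,1}$ and $u_i=\zeta_i-x_i^\top\widehat\gamma$. Return
$$
\widehat\beta_1^{\rm db}=\widehat\beta_1+\frac{u^\top(y_{I_2}-X_{I_2}\widehat\beta)}{m\widehat\Sigma_{11}}.
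$$

---

All three programs are convex. Step 1 is a joint Dantzig-type estimator, close to that of Li et al. (2024). For fixed $M$, using only the largest source costs a constant factor. Step 3 is the program of Javanmard and Montanari (2014), applied to the covariance that survives the filter. Its tolerance is proportional to $\widehat\kappa\lambda$ rather than $\lambda$, and this is the source of the gain.

## 3. Theoretical results

### 3.1 The minimax length

For a class $\mathcal P$, let $\mathcal L(\mathcal P)$ be the infimum of $\sup_{P\in\mathcal P}\mathrm E_P(\text{length})$ over intervals that cover $\beta_1^*$ with probability at least $1-\alpha$ under every $P\in\mathcal P$.

**Condition 3.** *We have $p\ge n$, $1\le s\le\min\{n/(\log p)^2,\,p^\nu\}$ and $h\ge n^{-1/2}$. If $M\ge1$, then $n_1\ge n$.*

**Theorem 1.** *Assume Condition 3. There are constants $c_1,c_2,c_3,c,C,n_*$, depending only on $(r,K,\alpha,\nu)$, such that the following hold for $n\ge n_*$ and all $\rho$ and $A$.*

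*(i) With $\tau=\bar t$, the interval $\widehat\beta_1^{\rm db}\pm c_3\widehat\Psi/\sqrt n$ has coverage at least $1-\alpha$ and expected length at most $C\Psi(\bar t)/\sqrt n$ under every law in $\mathcal P(\rho,A)$.*

*(ii) We have $\mathcal L\{\mathcal P(\rho,A)\}\ge c\Psi(t)/\sqrt n$. Every estimator of $\beta_1^*$ errs by at least $c\Psi(t)/\sqrt n$ with probability at least $3/8$ under some law in the class. Both bounds persist if the errors are known to be i.i.d. $N(0,1)$ and the source coefficients are known to be zero.*

*Consequently, if $M=0$ or $s\lambda_w\lesssim h+(\log p)^{-1/2}$, then*
$$
\mathcal L\{\mathcal P(\rho,A)\}\asymp \Psi(t)/\sqrt n. \tag{3.1}
$$

The interval in (i) uses the bounds $s$ and $h$, but not $\rho$ or $A$. It is therefore valid over all the classes at once, and it has optimal length in each of them when (3.1) applies. The requirement on $s\lambda_w$ is weaker than the requirement $s\lambda_w\sqrt{\log p}\to0$ implied by the conditions of Liu et al. (in press).

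To evaluate $\Psi$, let $\omega=\omega(\rho,A)$ be the probability that planar Brownian motion started at $\rho$ visits $A$ before it reaches the unit circle. For $\rho\notin A$, this is the harmonic measure of $A$ in the unit disc with $A$ removed.

**Theorem 2.** *Fix $\rho$ and $A$.*

*(i) If $\rho\in A$, then $\Psi(t)\asymp1+t$.*

*(ii) If $\rho\notin A$, then $\omega<1$ and $\Psi(t)=t^{\omega+o(1)}$ as $t\to\infty$.*

*(iii) If $A=[a,b]$ with $a<b<\rho$, then $\Psi(t)\asymp t^\omega$ for $t\ge1$, with constants depending on $(a,b,r)$. Here*
$$
\omega=\frac{\int_\rho^1Q(x)^{-1/2}\,dx}{\int_b^1Q(x)^{-1/2}\,dx},\qquad Q(x)=(x-a)(x-b)(1-ax)(1-bx).
$$

*(iv) The function $\Psi$ is bounded if and only if $A$ is finite and $\rho\notin A$. If $A=\{a\}$, then $\Psi(t)\asymp1+\min\{t,|\rho-a|^{-1}\}$, with constants depending only on $r$.*

Part (i) covers designs with a common autoregressive coefficient. For them, the minimax length is at least of order $n^{-1/2}+\lambda\min(h,s\lambda)$, however large the sources are. Hence, for $n^{-1/2}\le h\le s\lambda$, no method can remove the term of order $h\sqrt{\log p/n}$ from the remainder in Liu et al. (in press).

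Parts (ii) and (iii) show that unequal persistence changes the rate. Take $M=0$, $s\asymp n^{0.9}$ and $p=n^2$. For independent data the minimax length is $n^{-0.1}\log n$. If instead $\rho=0.9$ and $A=[0,0.5]$, then $\omega\approx0.098$ and the minimax length is about $n^{-0.46}$.

Part (iv) marks the limit of the improvement. If $A$ is infinite, intervals of root-$n$ length require $t=O(1)$, even when $A$ is far from $\rho$.

### 3.2 A studentized statistic

When $\Psi$ is bounded, neither $s$ nor $h$ is needed. Let $\widehat\epsilon=y_{I_2}-X_{I_2}\widehat\beta$. Following Liu et al. (in press), we band the sample autocovariances of these residuals. Let $\widehat\Sigma^\epsilon$ be the $m\times m$ symmetric Toeplitz matrix whose entry at lag $l$ is $m^{-1}\sum_i\widehat\epsilon_i\widehat\epsilon_{i+l}$ for $0\le l\le\sqrt{\log p}$, and zero at larger lags. Put
$$
\widehat\sigma^2=\frac{u^\top\widehat\Sigma^\epsilon u}{m\widehat\Sigma_{11}^2}.
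$$
For a causal function $\epsilon_i$ of i.i.d. innovations, let $\delta_{l,q}$ be the $L^q$ change in $\epsilon_l$ when the innovation at time $0$ is resampled (Wu, 2005).

**Theorem 3.** *Fix a finite set $A$ and $\rho\notin A$, and consider any sequence of laws in $\mathcal P(\rho,A)$ with $p\ge n$, $s\ge1$ and $s(\log p)^2=o(n)$. Suppose that the target errors come from a fixed stationary causal process with $\sum_l\delta_{l,4}<\infty$ and spectral density bounded away from zero. Run Algorithm 1 on the target alone, with $\tau=1/\lambda$ and $c_1,c_2$ as in Theorem 1. Then $\widehat\sigma=O_{\mathbb P}(1)$ and*
$$
\sqrt m\,(\widehat\beta_1^{\rm db}-\beta_1^*)/\widehat\sigma\ \xrightarrow{D}\ N(0,1).
$$

For these designs the admissible sparsity thus rises from about $\sqrt n$ to about $n$, without auxiliary data or sparsity of $\Sigma^{-1}$.

## 4. General covariate processes

Model (2.2) has a diagonal transition matrix. We now ask what remains of the gain without that structure.

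Fix $0<a<\rho\le r$, and write $x_{i,-1}$ for the vector of controls. Let $\mathcal Q(\rho,a)$ be the class of laws that satisfy (2.1) and Conditions 1 and 2, and whose target covariates obey
$$
\mathrm{Cov}(x_{l,1},x_{0,1})\ge\rho^l/K,\qquad |\mathrm{Cov}(x_{l,-1},x_{0,1})|_2\le Ka^l,\qquad l\ge0. \tag{4.1}
$$
For example, the first covariate may be AR(1) with coefficient $\rho$, while the controls follow a VAR(1) with an unknown dense transition matrix of norm at most $a$. The innovations of the two parts may be correlated.

**Theorem 4.** *Assume Condition 3. Let $\omega_0=\log\rho/\log a\in(0,1)$ and*
$$
\Psi_0(t)=1+\min\{t,\ (t\sqrt n)^{\omega_0/2}\}.
$$
*For large $n$, with constants that may also depend on $(\rho,a)$,*
$$
c\,\Psi_0(t)/\sqrt n\ \le\ \mathcal L\{\mathcal Q(\rho,a)\}\ \le\ C\,\Psi_0(\bar t)/\sqrt n.
$$
*The two bounds have the same order if $M=0$ or $s\lambda_w\lesssim h+(\log p)^{-1/2}$.*

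For $M=0$, the minimax length therefore has three regimes:

| Range of $s\log p$ | Minimax length |
|---|---|
| up to $n^{1/2}$ | $n^{-1/2}$ |
| from $n^{1/2}$ to $n^{1/(2-\omega_0)}$ | $s\log p/n$ |
| above $n^{1/(2-\omega_0)}$ | $n^{-1/2}(s\log p)^{\omega_0/2}$ |

In the last regime a single lag, of order $\log n$, is a rate-optimal instrument.

## 5. Conclusion

For the Gaussian designs studied here, the accuracy of inference on one coefficient depends on how the persistence of its covariate compares with that of the controls. Large auxiliary studies reduce the bias level $t$, while unequal persistence reduces the power to which $t$ is raised.

The upper bounds use Gaussian covariates that are independent of the whole error sequence, so they do not cover lagged responses as regressors. The bounds need not match when the sources are too small for (3.1). The constants have not been optimized, and finite-sample performance has not been examined.

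## Supplementary Material

We repeatedly use three consequences of $p\ge n$ and $s(\log p)^2\le n$:
$$
s\lambda^2\le1/\log p,\qquad \bar t/\sqrt n\le s\lambda^2,\qquad \lambda\bar t\le(\log p)^{-1/2}. \tag{S.1}
$$
By the Cauchy–Schwarz inequality, $|f(a)|+|f'(a)|\le C\|f\|$ for $|a|\le r$. Together with the choice $f=1$, this gives
$$
c\le\Psi(t)\le1+t,\qquad \Psi(t)\le\Psi(t')\le(t'/t)\Psi(t)\quad\text{for }t'\ge t>0. \tag{S.2}
$$

### S1. Auxiliary lemmas

**Lemma S1.** *Let $U,V\in\mathbb R^N$ be jointly Gaussian and centered, with covariance matrices of norms at most $\sigma_1^2$ and $\sigma_2^2$. Then*

*(a) $\mathrm{Var}(U^\top V)\le2\sigma_2^2\,\mathrm E|U|_2^2$;*

*(b) $\mathbb P(|U^\top V-\mathrm EU^\top V|>N\sigma_1\sigma_2x)\le2e^{-cNx^2}$ for $0<x\le1$.*

*Proof.* Write $U=B_1Z$ and $V=B_2Z$ with $Z$ standard normal, and put $B=B_1^\top B_2$. Then $|B|_2\le\sigma_1\sigma_2$ and $|B|_F^2\le\sigma_2^2\mathrm E|U|_2^2\le N\sigma_1^2\sigma_2^2$. Part (a) follows from $\mathrm{Var}(Z^\top BZ)\le2|B|_F^2$. Part (b) follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013),
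$$
\mathbb P(|Z^\top BZ-\mathrm{tr}B|>x)\le2\exp\{-c\min(x^2/|B|_F^2,\ x/|B|_2)\}.\qquad\square
$$

Under Condition 2, any stretch $X$ of a design satisfies $|\mathrm{Cov}(Xv)|_2\le K|v|_2^2$. So Lemma S1 applies to all vectors of the form $Xv$.

**Lemma S2.** *Under $P_0$, let $W$ and $V$ be independent centered Gaussian vectors with nonsingular covariance matrices $S_W$ and $S_V$. Under $P_1$ and $P_2$, let them be jointly Gaussian with the same marginals. Put $U_i=S_V^{-1/2}\mathrm{Cov}_{P_i}(V,W)S_W^{-1/2}$. If $|U_i|_2\le1/2$ and $U_1^\top U_2$ is symmetric positive semidefinite, then*
$$
\mathrm E_{P_0}\Big(\frac{dP_1}{dP_0}\frac{dP_2}{dP_0}\Big)\le\exp\{2\,\mathrm{tr}(U_1^\top U_2)\}.
$$
*In particular, $\mathrm{TV}(P_1,P_0)^2\le\exp(2|U_1|_F^2)-1$.*

*Proof.* After whitening, $P_i=N(0,\mathbf I+D_i)$, where $D_i$ has zero diagonal blocks and off-diagonal blocks $U_i^\top$ and $U_i$. A Gaussian integral shows that the expectation equals
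$$
\det(\mathbf I-D_1D_2)^{-1/2}=\det(\mathbf I-U_1^\top U_2)^{-1}.
$$
Now use $(1-x)^{-1}\le e^{2x}$ on $[0,1/4]$. The last claim follows from $\mathrm{TV}^2\le\chi^2$. $\square$

Let $\mathcal E_0$ be the event that $|\epsilon_{I_1}|_2^2\le8Km/\alpha$ and, if $M\ge1$, $|\epsilon^{(1)}|_2^2\le8Kn_1/\alpha$. By Markov's inequality, $\mathbb P(\mathcal E_0)\ge1-\alpha/4$.

**Lemma S3.** *Assume Conditions 1–3, let $c_1$ be large enough, and put $d=\beta^*-\widehat\beta$. On $\mathcal E_0$, apart from an event of probability $o(1)$,*
$$
\lambda|d|_1\le C\bar t/\sqrt n,\qquad |d|_2^2\le C\bar t/\sqrt n\le Cs\lambda^2.
$$

*Proof.* Let $G$ be the Gram matrix, divided by $N$, of $N\ge m$ consecutive rows from one study. Put $q=\lfloor cN/\log p\rfloor$ with $c$ small. Lemma S1(b) and a union bound over nets give, with probability $1-o(1)$,
$$
|v^\top(G-\mathrm EG)v|\le1/(54K)\quad\text{for all $2q$-sparse unit vectors }v.
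$$
By Lemma 12 in the supplement of Loh and Wainwright (2012), a bound $\delta$ on such vectors implies the bound $27\delta(|v|_2^2+|v|_1^2/q)$ for all $v$. Hence
$$
v^\top Gv\ge\frac{|v|_2^2}{2K}-C\frac{\log p}{N}|v|_1^2\qquad\text{for all }v. \tag{S.3}
$$
This argument is that of Basu and Michailidis (2015).

Given the errors, each entry of $X_{I_1}^\top\epsilon_{I_1}$ is centered Gaussian with variance at most $K|\epsilon_{I_1}|_2^2$. The same holds in the source. So on $\mathcal E_0$ the pair $(\beta^*,w^{(1)})$ is feasible in Step 1, except with probability $O(1/p)$.

Let $S$ be the support of $\beta^*$. Feasibility gives $|\widehat\beta|_1\le|\beta^*|_1$, and so $|d|_1\le2|d_S|_1\le2\sqrt s|d|_2$. It also gives $d^\top Gd\le2c_1\lambda|d|_1$ for the Gram matrix on $I_1$. By (S.3) and (S.1), $|d|_2^2\le C\lambda|d|_1$, and hence $|d|_1\le Cs\lambda$.

If $M\ge1$, put $d'=w^{(1)}-\widehat w$. Then $|d-d'|_1\le2h$, so
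$$
|d'|_1\le2|d_S|_1+2h\le2\sqrt s|d'|_2+6h.
$$
Either $|d'|_1\le12h$, or $|d'|_1\le4\sqrt s|d'|_2$. In the second case, the preceding argument applied to the source gives $|d'|_1\le Cs\lambda_w$. Thus $|d|_1\le C\min(h+s\lambda_w,s\lambda)$, which proves both claims. $\square$

The restrictions $s\le p^\nu$ and $h\ge n^{-1/2}$ are not used in Lemma S3 or in Section S2.

### S2. Proof of Theorem 1(i)

**Decoupling.** The algorithm uses the target covariates only through $W=(x_i)_{1\le i\le m}$ and $V=(x_i)_{2m<i\le4m}$. By Condition 2, their whitened cross-covariance has squared Frobenius norm at most $Cpr^{2m}$. This tends to zero because $\log p\le\sqrt n$. By Lemma S2, their joint law is within $o(1)$ in total variation of the product of its marginals.

At a cost of $o(1)$ in probability, we may therefore assume that $V$ is independent of the $\sigma$-field $\mathcal G$ generated by $W$, all target errors and the sources. Both $\widehat f$ and $d$ are $\mathcal G$-measurable. The vector $u$ depends only on $(W,V)$ and is independent of the errors.

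**Length.** Lemma S1(b) and a union bound show that the event
$$
\mathcal E_1=\{\max_j|\widehat\rho_j-\rho_j|\le C\lambda\}
$$
has probability at least $1-1/p$. This event and $\widehat\Psi$ depend only on $W$, so the decoupling does not affect them.

Suppose that $\tau\lambda\le1$ and $\lambda\Psi(\tau)\to0$. Take $f$ feasible in (2.4) at weight $\tau$, with objective at most $2\Psi(\tau)$. Let $f^{[m]}$ be its truncation to degree $m$. Since $r^m\le\lambda$ for large $n$, on $\mathcal E_1$ we have
$$
\max_j|f^{[m]}(\widehat\rho_j)-f(\rho_j)|\le C\lambda\|f\|\le1/2.
$$
So $f^{[m]}/f^{[m]}(\widehat\rho_1)$ is feasible in Step 2, and
$$
\widehat\Psi\le2\Big(\|f\|+\tau\max_A|f|+C\tau\lambda\|f\|\Big)\le C\Psi(\tau)\qquad\text{on }\mathcal E_1. \tag{S.4}
$$
By (S.1) and (S.2), this applies to $\tau=\bar t$. Off $\mathcal E_1$ we still have $\widehat\Psi\le1+\bar t\le1+\sqrt n$. Hence $\mathrm E\widehat\Psi\le C\Psi(\bar t)$.

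**Coverage.** In the rest of this section, $X$ and $\epsilon$ denote $X_{I_2}$ and $\epsilon_{I_2}$. Define $\xi$ like $\widehat\xi$, with $\Sigma_{j1}$ in place of $\widehat\Sigma_{j1}$. Put $\gamma^*=\Sigma^{-1}\xi$. This vector is $\mathcal G$-measurable, and $|\gamma^*|_2\le K^2\widehat\kappa$.

Apply Lemma S1(b) given $\mathcal G$. With probability $1-o(1)$,
$$
|(\widehat\Sigma-\Sigma)e_1|_\infty\le C\lambda,\qquad |(\widehat\Sigma-\Sigma)\gamma^*|_\infty\le C\widehat\kappa\lambda,\qquad \gamma^{*\top}\widehat\Sigma\gamma^*\le C\widehat\kappa^2.
$$
The first bound gives $|\widehat\xi-\xi|_\infty\le C\widehat\kappa\lambda$ and $\widehat\Sigma_{11}\ge1/(2K)$. So $\gamma^*$ is feasible in Step 3 when $c_2$ is large, and
$$
|\widehat\Sigma\widehat\gamma-\xi|_\infty\le C\widehat\kappa\lambda,\qquad |X\widehat\gamma|_2\le C\widehat\kappa\sqrt m. \tag{S.5}
$$

Let $\widehat\mu=X^\top\zeta/m$ and $\mu=\mathrm E(\widehat\mu\mid\mathcal G)$. By (2.3), $\mu_j=\widehat f(\rho_j)\Sigma_{j1}$. The definition of the estimator gives
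$$
\widehat\Sigma_{11}(\widehat\beta_1^{\rm db}-\beta_1^*)=u^\top\epsilon/m+\Lambda, \tag{S.6}
$$
where
$$
\Lambda=(\widehat\mu-\mu)^\top d+(\mu-\xi-\widehat\Sigma_{11}e_1)^\top d+(\xi-\widehat\Sigma\widehat\gamma)^\top d.
$$
We bound the three terms in turn.

- We have $\mathrm E(|\zeta|_2^2\mid\mathcal G)\le Km\|\widehat f\|^2$. By Lemma S1(a), the first term has conditional variance at most $2K^2\|\widehat f\|^2|d|_2^2/m$. Its absolute value is therefore at most $\lambda\|\widehat f\||d|_2$, except with probability $O(1/\log p)$.
- Since $\widehat f(\widehat\rho_1)=1$, the vector in the second term has entries
$$
\{\widehat f(\rho_j)-\widehat f(\widehat\rho_j)\}\Sigma_{j1}+(\Sigma_{11}-\widehat\Sigma_{11})\mathbb I\{j=1\}.
$$
On $\mathcal E_1$ its $\ell_2$ norm is at most $C\lambda\|\widehat f\|$, because $|\Sigma e_1|_2\le K$ and $\|\widehat f\|\ge c$.
- By (S.5), the third term is at most $C\widehat\kappa\lambda|d|_1$ in absolute value.

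Now apply Lemma S3. For any deterministic $\tau$, on $\mathcal E_0$ and apart from an event of probability $o(1)$,
$$
\sqrt n\,|\Lambda|\le C\|\widehat f\|\{s(\log p)^2/n\}^{1/2}+C\widehat\kappa\,\bar t. \tag{S.7}
$$
For $\tau=\bar t$, the right side is at most $C\widehat\Psi$.

It remains to bound the noise term. By Markov's inequality, (S.5) and $\widehat\kappa\le C\|\widehat f\|$, we have $|u|_2\le C\sqrt m\|\widehat f\|$ with probability at least $1-\alpha/4-o(1)$. Given $(W,V)$, the variable $u^\top\epsilon$ has second moment at most $K|u|_2^2$. So $|u^\top\epsilon|\le C|u|_2$ with probability at least $1-\alpha/4$.

Altogether, $|\widehat\beta_1^{\rm db}-\beta_1^*|\le c_3\widehat\Psi/\sqrt n$ with probability at least $1-3\alpha/4-o(1)$. All the $o(1)$ terms are uniform over the classes. $\square$

### S3. Proof of Theorem 1(ii)

Suppose that two mixtures of laws in the class have $\beta_1^*=-\Delta$ and $\beta_1^*=\Delta$, and that their total variation distance is at most $1/4$. Under the first mixture, a valid interval contains both values with probability at least $1-2\alpha-1/4\ge1/4$. So the minimax length is at least $\Delta/2$. Also, any estimator errs by at least $\Delta$ with probability at least $3/8$ under one of the mixtures. It therefore suffices to construct such mixtures with $\Delta\ge c\Psi(t)/\sqrt n$.

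In all the laws below, the errors are i.i.d. $N(0,1)$. The sources have zero coefficients and i.i.d. standard normal covariates, so they can be ignored.

If $t\le4$, take mutually independent AR(1) covariates from the class and $\beta^*=\pm\varepsilon n^{-1/2}e_1$. The Kullback–Leibler divergence is at most $2K\varepsilon^2$. Since $\Psi(t)\le5$, a small constant $\varepsilon$ gives the claim.

Assume now that $t>4$. Then $\min(h/\lambda,s)=t\sqrt n/\log p>4$. Put
$$
q=\lfloor\min(h/\lambda,s)/2\rfloor,\qquad t_0=q\log p/\sqrt n.
$$
We have $1\le t/4\le t_0\le t$, and $t_0\le\sqrt q$ by Condition 3.

**The mixtures.** As in Cai and Guo (2017), we hide $q$ weak confounders among the controls. Here they must imitate the covariate of interest at every lag.

Partition $\{2,\dots,p\}$ into groups $G_1,\dots,G_q$, each of size at least $p/(2q)$. For each $g$, choose a number $a_g\in[-r,r]$, a sign $\varsigma_g$, and a sequence $(c_l^{(g)})_{l\in\mathbb Z}$ with
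$$
|c_l^{(g)}|\le r^{|l|}/(1-r^2).
$$
The *base process* has independent AR(1) coordinates with unit innovation variance. Coordinate $1$ has coefficient $\rho$, and the coordinates in $G_g$ have coefficient $a_g$. The autocovariance of coordinate $1$ is $c_l^{(0)}=\rho^{|l|}/(1-\rho^2)$.

Let $\varepsilon\in(0,1/2)$ and $\theta>0$, and put $b=\varepsilon\lambda$ and $\Delta=\varepsilon^2\theta/\sqrt n$. For $J=(j_1,\dots,j_q)\in G_1\times\dots\times G_q$, define $P_J$ by
$$
\beta^*=-\Delta e_1+b\sum_{g=1}^q\varsigma_ge_{j_g},\qquad \mathrm{Cov}(x_{i+l,j_g},x_{i,1})=b\,c_l^{(g)},
$$
leaving all other covariances of the base process unchanged.

Let $\bar P^-$ be the uniform mixture of the $P_J$. Let $\bar P^+$ be obtained from it by changing the signs of the first target covariate and of $\beta_1^*$. This change preserves each of the classes $\mathcal P(\rho,A)$ and $\mathcal Q(\rho,a)$.

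**Lemma S4.** *Suppose that $\theta\le2t_0$ and*
$$
\Big\|\theta c^{(0)}-\frac{t_0}q\sum_{g=1}^q\varsigma_gc^{(g)}\Big\|_{\ell^2(\mathbb Z)}\le C_0. \tag{S.8}
$$
*If $\varepsilon$ is small enough, depending on $(r,\nu,C_0)$, and $n$ is large, then each $P_J$ satisfies (2.1) and Conditions 1 and 2. Moreover, $\mathrm{TV}(\bar P^-,\bar P^+)\le1/4$.*

*Proof.* A stretch of the base process has covariance eigenvalues in $[1/4,(1-r)^{-2}]$. Its autocovariance matrix at lag $l\ge0$ has norm at most $r^l/(1-r^2)$. The perturbations of these two matrices have norms at most $Cb\sqrt q$ and $Cb\sqrt q\,r^l$. Since $qb^2\le s\lambda^2\to0$, the perturbed process exists and satisfies Condition 2.

Next, $|\beta^*|_0=q+1\le s$. Also $\Delta\le2\varepsilon^2q\lambda^2$, so $|\beta^*|_1\le\varepsilon q\lambda+2\varepsilon^2q\lambda^2\le h$.

Let $W\in\mathbb R^{2n}$ consist of the first design column $X_1$ and the response $y$. Let $V$ consist of all the other columns. The marginal laws of $W$ and $V$ under $P_J$ do not depend on $J$. Let $R_1$ be the product of these two laws. Let $R_0$ be the product of the three marginal laws of $X_1$, $y$ and $V$. Since $R_0$ is invariant under $X_1\mapsto-X_1$,
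$$
\mathrm{TV}(\bar P^-,\bar P^+)\le2\,\mathrm{TV}(R_1,R_0)+2\,\mathrm{TV}(\bar P^-,R_1).
$$

*The first distance.* Because $b^2=\varepsilon^2t_0/(q\sqrt n)$,
$$
\mathrm{Cov}(y_{i+l},x_{i,1})=-\frac{\varepsilon^2}{\sqrt n}\Big(\theta c_l^{(0)}-\frac{t_0}q\sum_g\varsigma_gc_l^{(g)}\Big).
$$
By (S.8), $|\mathrm{Cov}(y,X_1)|_F^2\le\varepsilon^4C_0^2$. We also have $\mathrm{Cov}(y)\succeq\mathbf I$ and $\mathrm{Cov}(X_1)\succeq\mathbf I/4$. For small $\varepsilon$, Lemma S2 gives $\mathrm{TV}(R_1,R_0)\le1/16$, and moreover $\mathrm{Cov}(W)\succeq\mathbf I/8$.

*The second distance.* The controls are mutually independent, and under $P_J$ those outside $J$ are uncorrelated with $W$. The cross-covariance of column $j_g$ with $W$ has norm at most $Cb$ and depends only on $g$.

So the whitened cross-covariance $U_J$ of $V$ and $W$ has an $n\times2n$ block $U_{(g)}$ in the rows of each control $j_g$, and is zero elsewhere. Here $|U_{(g)}|_2\le Cb$. It follows that $|U_J|_2^2\le Cqb^2\to0$, and that
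$$
U_J^\top U_{J'}=\sum_{g:\,j_g=j_g'}U_{(g)}^\top U_{(g)}.
$$
Each summand is positive semidefinite, with trace at most $Cnb^2=C\varepsilon^2\log p$. Apply Lemma S2 and average over independent uniform $J$ and $J'$:
$$
1+\chi^2(\bar P^-,R_1)\le\prod_{g=1}^q\Big(1+\frac{p^{C\varepsilon^2}}{|G_g|}\Big)\le\exp\big(2q^2p^{C\varepsilon^2-1}\big).
$$
Since $q\le p^\nu$, the right side tends to one when $C\varepsilon^2<1-2\nu$. $\square$

**Choice of the confounders.** Put $\theta=\Psi(t_0)\le2t_0$. Let $\psi_a=(1,a,a^2,\dots)\in H^2$, so that $f(a)=\langle f,\psi_a\rangle$. By (2.4),
$$
\langle f,\theta\psi_\rho\rangle\le\|f\|+t_0\max_{a\in A}|\langle f,\psi_a\rangle|\qquad\text{for all }f\in H^2.
$$
The right side is the support function of the convex set
$$
\{v:\|v\|\le1\}+t_0\,\mathrm{conv}\{\pm\psi_a:a\in A\}.
$$
By the separation theorem, $\theta\psi_\rho$ lies in the closure of this set. So some finite convex combination $v$ of the vectors $\pm\psi_a$ satisfies $\|\theta\psi_\rho-t_0v\|\le2$.

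We now use Maurey's sampling argument. Draw $q$ independent terms $\varsigma_g\psi_{a_g}$ with the weights of this combination. Their average has mean $v$, and its mean squared distance from $v$ is at most $1/\{q(1-r^2)\}$. Since $t_0\le\sqrt q$, some outcome satisfies
$$
\Big\|\theta\psi_\rho-\frac{t_0}q\sum_g\varsigma_g\psi_{a_g}\Big\|\le2+(1-r^2)^{-1/2},\qquad a_g\in A. \tag{S.9}
$$

Extend sequences by zero to negative indices, and define $(Tv)_l=\sum_{j\ge0}\rho^jv_{l+j}$ for $l\in\mathbb Z$. The operator $T$ has norm at most $1/(1-r)$ on $\ell^2(\mathbb Z)$, and $T\psi_\rho=c^{(0)}$. Put $c^{(g)}=T\psi_{a_g}$, that is,
$$
c_l^{(g)}=\frac{a_g^l}{1-a_g\rho}\quad(l\ge0),\qquad c_l^{(g)}=\frac{\rho^{|l|}}{1-a_g\rho}\quad(l<0).
$$
Applying $T$ to (S.9) gives (S.8), with $C_0$ depending only on $r$. The resulting covariances are exactly those of model (2.2) with
$$
\Omega=\mathbf I+b\sum_g(e_1e_{j_g}^\top+e_{j_g}e_1^\top).
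$$
Hence $P_J\in\mathcal P(\rho,A)$. By (S.2), $\Delta\ge\varepsilon^2\Psi(t)/(4\sqrt n)$, which proves (ii).

Finally, the assumption made for (3.1) gives $\bar t\lesssim1+t$. Then $\Psi(\bar t)\lesssim\Psi(t)$ by (S.2), and (3.1) follows. $\square$

### S4. Proof of Theorem 2

**(i)** Every feasible $f$ has $\max_A|f|\ge1$. Combine this with (S.2).

**(ii)** The point $\rho$ is joined to the unit circle by a vertical segment that avoids $A$, so $\omega<1$.

The lower bound is a form of the classical two-constants theorem (see Ransford, 1995). By truncation, it suffices to consider polynomials $f$ with $f(\rho)=1$. Let $Z$ be the position of the Brownian motion when it first hits $A$ or the circle. Since $\log|f|$ is subharmonic, $\mathrm E\log|f(Z)|\ge0$. Jensen's inequality then gives
$$
t^\omega\le\mathrm E\big\{|f(Z)|\,t^{\mathbb I\{Z\in A\}}\big\}\le t\max_A|f|+\frac{1+r}{1-r}\|f\|.
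$$
The last step holds because, on the circle, the law of $Z$ is dominated by the Poisson kernel at $\rho$. Therefore
$$
\Psi(t)\ge\frac{1-r}{1+r}\,t^\omega. \tag{S.10}
$$

For the upper bound, let $A_\delta$ be the closed $\delta$-neighbourhood of $A$ in the plane. Take $\delta$ so small that $A_\delta$ lies in the open unit disc and excludes $\rho$. Let $\omega_\delta(z)$ be the probability of hitting $A_\delta$ before the circle, starting from $z$. The hitting probability of a compact set is the Green potential of a finite measure on that set (Mörters and Peres, 2010, Section 8.2):
$$
\omega_\delta(z)=\int\log\Big|\frac{1-\bar wz}{z-w}\Big|\,d\mathsf m(w).
$$
The measure $\mathsf m$ is carried by $\partial A_\delta$, since $\omega_\delta$ is harmonic elsewhere. Let $m_\delta>0$ be its mass.

For each $N$, choose points $w_1,\dots,w_N\in\partial A_\delta$ so that their empirical distributions converge weakly to $\mathsf m/m_\delta$. Put
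$$
B_N(z)=\prod_{j=1}^N\frac{z-w_j}{1-\bar w_jz}.
$$
The kernel is continuous on the compact set $(A\cup\{\rho\})\times\partial A_\delta$. So $-(m_\delta/N)\log|B_N|\to\omega_\delta$ uniformly on $A\cup\{\rho\}$. With $N=\lceil m_\delta\log t\rceil$ we obtain
$$
\max_A|B_N|=t^{-1+o(1)},\qquad |B_N(\rho)|=t^{-\omega_\delta(\rho)+o(1)},\qquad \sup_{|z|<1}|B_N(z)|\le1.
$$
Replace the coefficients of $B_N/B_N(\rho)$ by their real parts. This keeps the value one at $\rho$ and increases neither term of the objective. Hence $\Psi(t)\le t^{\omega_\delta(\rho)+o(1)}$.

The Brownian path up to its exit time is compact, so it meets every $A_\delta$ only if it meets $A$. Thus $\omega_\delta(\rho)\downarrow\omega$ as $\delta\downarrow0$, which proves (ii).

**(iii)** Let $\varphi$ map the disc slit along $[a,b]$ conformally onto an annulus $\{1<|w|<R\}$, with the slit corresponding to the inner circle and $\varphi(\rho)>0$. Uniqueness gives $\varphi(\bar z)=\overline{\varphi(z)}$. The function $1-\log|\varphi|/\log R$ is harmonic, with boundary values one on the slit and zero on the circle. So $\varphi(\rho)=R^{1-\omega}$.

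The map extends continuously to each side of the slit. Its two boundary values at a point of the slit are conjugate and of modulus one, so they are reciprocal. Hence $F_N=\varphi^N+\varphi^{-N}$ is continuous across the slit, and it is analytic in the disc by Morera's theorem. It has real coefficients, and
$$
\|F_N\|\le2R^N,\qquad \max_A|F_N|\le2,\qquad F_N(\rho)\ge R^{N(1-\omega)}.
$$
Taking $N=\lceil\log t/\log R\rceil$ gives $\Psi(t)\le4Rt^\omega$. This matches (S.10).

To compute $\omega$, use the Schwarz–Christoffel map $\int^zQ(x)^{-1/2}dx$. It sends the upper half-plane onto a rectangle whose corners correspond to $a,b,1/b,1/a$, where $1/0=\infty$. The symmetry $z\mapsto1/\bar z$ shows that the upper unit semicircle goes to the midline parallel to the image of $[a,b]$.

The upper half-disc therefore goes to a rectangle in which the slit and the semicircle are opposite sides. By symmetry about the real axis, the hitting probability has zero normal derivative on the other two sides. It is thus linear in the rectangle, which gives the stated ratio.

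**(iv)** If $A$ is finite and $\rho\notin A$, use $f(z)=\prod_{a\in A}(z-a)/(\rho-a)$.

Conversely, suppose that $\Psi$ is bounded. Near-minimizers in (2.4) then have a weak limit point $f\in H^2$ as $t\to\infty$. It satisfies $f(\rho)=1$ and vanishes on $A$. So $\rho\notin A$, and $A$ is finite by the identity theorem.

For $A=\{a\}$, the choices $f=1$ and, if $a\ne\rho$, $f=(z-a)/(\rho-a)$ give the upper bound. For the lower bound, any feasible $f$ has either $|f(a)|\ge1/2$ or $1/2\le|f(\rho)-f(a)|\le C\|f\||\rho-a|$. $\square$

### S5. Proof of Theorem 3

We keep the notation and the decoupling of Section S2, with $M=0$. The ergodic theorem gives $\mathbb P(\mathcal E_0)\to1$. Since $\Psi$ is bounded, (S.4) applies with $\tau=1/\lambda$. So $\|\widehat f\|\le C$ and $\widehat\kappa\le C\lambda$ with probability tending to one, where $C$ now also depends on $(\rho,A)$. By (S.7) and (S.1), $\sqrt n\Lambda=o_{\mathbb P}(1)$.

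**The weights.** By (S.5), $|X\widehat\gamma|_2=O_{\mathbb P}(\sqrt{\log p})$. Given $\mathcal G$, the $\zeta_i$ are Gaussian with bounded variance. Hence $|u|_\infty=O_{\mathbb P}(\sqrt{\log p})$ and $|u|_2=O_{\mathbb P}(\sqrt m)$.

Lemma S1(a) gives $\widehat\mu_1=\Sigma_{11}+o_{\mathbb P}(1)$, and the Cauchy–Schwarz inequality gives $|\zeta|_2^2/m\ge\widehat\mu_1^2/\widehat\Sigma_{11}$. So $|u|_2^2\ge cm$ with probability tending to one, and $|u|_\infty/|u|_2=o_{\mathbb P}(1)$.

**Normality.** Condition on $u$, and let $\Sigma^\epsilon=\mathrm{Cov}(\epsilon)$. The spectral density bound gives $u^\top\Sigma^\epsilon u\ge c|u|_2^2$.

Let $\epsilon_i^{[N]}$ be the conditional expectation of $\epsilon_i$ given the innovations at times $i-N,\dots,i$. For fixed $l$, the differences $\epsilon_i^{[l]}-\epsilon_i^{[l-1]}$ are orthogonal in $i$ and have $L^2$ norm at most $\delta_{l,2}$. So $u^\top(\epsilon-\epsilon^{[N]})$ has $L^2$ norm at most $|u|_2\sum_{l>N}\delta_{l,2}$.

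For each large fixed $N$, the Lindeberg theorem for $N$-dependent arrays (Orey, 1958) applies to $u^\top\epsilon^{[N]}$. Indeed, its variance is of order $|u|_2^2$ and $|u|_\infty/|u|_2\to0$ in probability. Letting $N\to\infty$ gives
$$
u^\top\epsilon/(u^\top\Sigma^\epsilon u)^{1/2}\xrightarrow{D}N(0,1).
$$

**The variance estimator.** We have $|\widehat\epsilon-\epsilon|_2^2/m=|Xd|_2^2/m=O_{\mathbb P}(s\lambda^2)$. So the sample autocovariances of $\widehat\epsilon$ and $\epsilon$ differ by $O_{\mathbb P}(\sqrt s\lambda)$, uniformly in the lag.

The $L^2$ dependence measures of the product process $\epsilon_i\epsilon_{i-l}$ sum to at most $2(\mathrm E\epsilon_0^4)^{1/4}\sum_j\delta_{j,4}$. Hence each sample autocovariance of $\epsilon$ in the band has root mean squared error $O(m^{-1/2})$. Summing over the diagonals,
$$
|\widehat\Sigma^\epsilon-\Sigma^\epsilon|_2\le O_{\mathbb P}\big(\lambda\sqrt{s\log p}\big)+2\sum_{l>\sqrt{\log p}}|\mathrm{Cov}(\epsilon_0,\epsilon_l)|=o_{\mathbb P}(1).
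$$
The theorem follows from (S.6) and Slutsky's lemma. $\square$

### S6. Proof of Theorem 4

For $x\ge1$, put $L(x)=\lfloor\log(x\sqrt n)/\{2\log(1/a)\}\rfloor$. Then
$$
(x\sqrt n)^{-1/2}\le a^{L(x)}\le a^{-1}(x\sqrt n)^{-1/2},\qquad \rho^{-L(x)}\asymp(x\sqrt n)^{\omega_0/2}. \tag{S.11}
$$

**Upper bound.** Run Algorithm 1 with $\widehat f=1$ and $\widehat\kappa=1$ in place of Step 2. Then $\mu=\Sigma e_1$, and the coverage argument of Section S2 needs neither (2.2) nor $\mathcal E_1$. It yields a valid interval of length $C(1+\bar t)/\sqrt n$. This settles the case $\bar t<1$.

If $\bar t\ge1$, we construct a second interval. Put $L=L(\bar t)=O(\log n)$, $\zeta_i=x_{i-L,1}$ and $\widehat\mu=X_{I_2}^\top\zeta/m$. Define
$$
\widetilde\beta_1=\widehat\beta_1+\frac{\zeta^\top(y_{I_2}-X_{I_2}\widehat\beta)}{m\widehat\mu_1},
$$
so that
$$
\widehat\mu_1(\widetilde\beta_1-\beta_1^*)=\zeta^\top\epsilon_{I_2}/m+\widehat\mu_{-1}^\top d_{-1}.
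$$
Decouple as in Section S2. The first term on the right has second moment at most $K^2/m$. Given $\mathcal G$, the second has mean at most $Ka^L|d|_2$ in absolute value and variance at most $C|d|_2^2/m$. By Lemma S3 and (S.11), the sum is at most $C/\sqrt n$ in absolute value with probability at least $1-3\alpha/4-o(1)$.

Since $\bar t\sqrt n\le n$, we have $\rho^L\ge n^{-\omega_0/2}\gg n^{-1/2}$. By (4.1) and Lemma S1(a), $\widehat\mu_1\ge\rho^L/(2K)$ with probability $1-o(1)$. So $\widetilde\beta_1\pm C\rho^{-L}/\sqrt n$ is a valid interval. Both lengths are deterministic, and the shorter is at most $C\Psi_0(\bar t)/\sqrt n$.

**Lower bound.** The case $t\le4$ is handled as in Section S3. For $t>4$, apply Lemma S4 with $L=L(t_0)$ and
$$
\theta=\min(t_0,\rho^{-L}),\qquad a_g=0,\qquad\varsigma_g=1,\qquad c_l^{(g)}=\frac\theta{t_0}\,c_l^{(0)}\,\mathbb I\{|l|\le L\}.
$$
The norm in (S.8) is at most $C\theta\rho^L\le C$.

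It remains to check (4.1). The first inequality is clear. For the second, the covariance vanishes when $l>L$. Note that $b\sqrt q/t_0=\varepsilon(t_0\sqrt n)^{-1/2}\le\varepsilon a^L$. So for $0\le l\le L$,
$$
|\mathrm{Cov}(x_{l,-1},x_{0,1})|_2=\frac{b\sqrt q}{t_0}\,\theta c_l^{(0)}\le\frac{\varepsilon a^L\rho^{l-L}}{1-r^2}\le Ka^l,
$$
where the last step uses $a<\rho$. Hence the laws belong to $\mathcal Q(\rho,a)$, and the minimax length is at least $c\theta/\sqrt n\ge c\Psi_0(t)/\sqrt n$.

Finally, $\bar t\lesssim1+t$ implies $\Psi_0(\bar t)\lesssim\Psi_0(t)$. $\square$

## References

Adamek, R., Smeekes, S., and Wilms, I. (2023). Lasso inference for high-dimensional time series. *Journal of Econometrics*, 235:1114–1143.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics*, 43:1535–1567.

Bradic, J., Fan, J., and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *The Annals of Statistics*, 50:615–639.

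Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics*, 45:615–646.

Chernozhukov, V., Härdle, W. K., Huang, C., and Wang, W. (2021). Lasso-driven inference in time and space. *The Annals of Statistics*, 49:1702–1735.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, 22:238–270.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *The Annals of Statistics*, 46:2593–2622.

Li, S., Zhang, L., Cai, T. T., and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *Journal of the American Statistical Association*, 119:1274–1285.

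Liu, Z., Jia, S., and Guo, X. (in press). Statistical inference for high-dimensional time dependent linear models with knowledge transfer. *Statistica Sinica*, doi:10.5705/ss.202025.0335.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *The Annals of Statistics*, 40:1637–1664.

Meng, X. and Li, Y. (2026). Fundamental limits of honest inference with heterogeneous transfer sources. *arXiv preprint arXiv:2611.14684*.

Mörters, P. and Peres, Y. (2010). *Brownian Motion*. Cambridge University Press.

Orey, S. (1958). A central limit theorem for $m$-dependent random variables. *Duke Mathematical Journal*, 25:543–546.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *arXiv preprint arXiv:1902.05616*.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

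Reiersøl, O. (1941). Confluence analysis by means of lag moments and other methods of confluence analysis. *Econometrica*, 9:1–24.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9.

Thams, N., Søndergaard, R., Weichwald, S., and Peters, J. (2024). Identifying causal effects using instrumental time series: nuisance IV and correcting for the past. *Journal of Machine Learning Research*, 25.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. *arXiv preprint arXiv:2605.21360*.

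Yuan, P. and Guo, X. (2022). High-dimensional inference for linear model with correlated errors. *Metrika*, 85:21–52.
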